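# A tilted Riemannian BFGS method for nonconvex problems: Q-superlinear convergence to nondegenerate minimizers without a continuous Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Absil and Gallivan proved that their cautious Riemannian BFGS method has a stationary accumulation point if the level set is compact and the gradient is Lipschitz, and that it converges superlinearly near a nondegenerate minimizer at which the Hessian is Lipschitz. We modify the method and strengthen both statements. The new method keeps the BFGS update, evaluates one gradient per iteration, and does not differentiate the retraction. For a $C^1$ function with a compact level set on a $d$-dimensional manifold, we prove the following. (i) The gradients tend to zero along the whole sequence. (ii) If one accumulation point is a nondegenerate minimizer, and the vector transport along $\eta$ is within $O(\|\eta\|)$ of the identity there, then the iterates converge Q-superlinearly and the Hessian approximations converge to the true Hessian. The second derivative has to exist only at that point. (iii) If, in addition, the Hessian is Lipschitz at that point and the retraction is $C^2$, then the Q-order is at least $1+1/(5d+5)$. A $C^\infty$ example shows that (i) fails for the unmodified cautious method.

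## 1 Introduction

The Euclidean theory of the BFGS method has a global part and a local part. Globally, the method can fail on nonconvex functions [Dai02, Mas04]. The cautious update of Li and Fukushima [LF01] restores convergence in the sense that a subsequence of the gradients tends to zero. Locally, the classical proofs of Q-superlinear convergence sum the errors in the secant pairs, and so need a quantitative form of continuity of the Hessian [DM74, BN89]. Riemannian versions were analyzed under convexity assumptions in [RW12, HGA15]. Huang, Absil and Gallivan [HAG18] removed both convexity and the differentiated retraction. They proved $\liminf_k\|\operatorname{grad}f(x_k)\|=0$ for Lipschitz gradients [HAG18, Theorem 4.2], and superlinear convergence for Lipschitz Hessians, provided that the iterates stay continuously near a nondegenerate minimizer [HAG18, Corollary 5.2].

Other work improves individual parts of this picture. Mannel [Man24] obtains a full limit and a linear rate for a modified limited-memory method. Yang [Yan26] proves global and superlinear convergence of another Riemannian variant for the discrete logarithmic energy. For uniformly convex problems, Griewank [Gri91] needs only strict differentiability of the gradient at the minimizer, but obtains an R-superlinear rate. A square-Dini condition on the Hessian gives a Q-superlinear rate for the secant scheme of [Ngu26]. For strongly convex problems there are explicit superlinear rates [JJM24], and doubly exponential rates if the curvature pairs are changed [OCP26]. Smoothness alone does not give BFGS a Q-order above one, even with exact line searches [LLW26].

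In this paper we change the method of [HAG18] in two ways. The cautious test is replaced by a restart test, and the search direction is slightly tilted. Under a compact level set assumption, the results compare as follows.

| | [HAG18] | This paper |
|---|---|---|
| Global hypothesis | Lipschitz gradient | $f\in C^1$ |
| Global conclusion | a subsequence of gradients tends to $0$ | all gradients tend to $0$ |
| Hypothesis at a nondegenerate minimizer $x^*$ | $f\in C^2$, Hessian Lipschitz at $x^*$, iterates stay near $x^*$ | Hessian exists at $x^*$, and $x^*$ is an accumulation point |
| Local conclusion | superlinear | Q-superlinear, with convergence to the true Hessian |
| Rate under the smoothness assumptions of [HAG18] | superlinear | Q-order at least $1+1/(5d+5)$ |

The local results use a condition on the vector transport that follows from the assumptions of [HAG18]. We know of no earlier quasi-Newton method in dimension $d>1$, Euclidean or Riemannian, that is proved Q-superlinear with one gradient per iteration for every $C^2$ function with a nondegenerate minimizer. These theorems concern the modified method. For the global statement, we show that some modification is necessary.

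Several ingredients are borrowed. They are the product form of the update [BGG73], the trace–determinant function [BN89], and gradient-dependent bounds on the matrices [Man24]. It is also classical that uniformly independent directions make secant matrices converge to the true derivative. Such directions have been supplied by special iterations [Pow70, MT76], and greedy methods obtain convergence of the matrices from Hessian information [RN21]. Here the ordinary steps supply the directions. The tilt is a residual in the sense of inexact Newton methods [DES82], chosen to determine the direction of the *next* step. Its size is adjusted from the observed secant errors.

Section 2 fixes notation and Section 3 defines the method. Sections 4 and 5 contain the global and local analyses. Section 6 gives the example for the cautious method, and Section 7 concludes.

## 2 Notation

We use the terminology of [AMS08]. Let $\mathcal M$ be a smooth $d$-dimensional Riemannian manifold with metric $g$ and norm $\|\cdot\|$, and let $f:\mathcal M\to\mathbb R$ be $C^1$. A retraction is a $C^1$ map $R:\mathrm T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. An isometric vector transport assigns to each $\eta\in\mathrm T_x\mathcal M$ a linear isometry $\mathcal T_\eta:\mathrm T_x\mathcal M\to\mathrm T_{R_x(\eta)}\mathcal M$. It need not depend continuously on $\eta$.

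The Euclidean norm and the spectral norm are written $|\cdot|$. The canonical basis $e_1,\dots,e_d$ of $\mathbb R^d$ is extended to all integer indices by $e_{k+d}=e_k$. Coordinate expressions in a chart carry a hat. We write $a\asymp b$ if $a/b$ lies between two positive constants.

A *frame* at $x$ is a linear isomorphism $Z:\mathbb R^d\to\mathrm T_x\mathcal M$. Its adjoint is $Z^*$, and it is orthonormal if $ZZ^*=\mathrm{id}$. For a self-adjoint positive definite operator $\mathcal H$, let

$$\psi(\mathcal H)=\operatorname{tr}\mathcal H-\ln\det\mathcal H-d.$$

This is the sum of the nonnegative numbers $\lambda-1-\ln\lambda$ over the eigenvalues $\lambda$ of $\mathcal H$. Hence each eigenvalue satisfies

$$\exp(-1-\psi(\mathcal H))\le\lambda\le2+2\psi(\mathcal H).\tag{1}$$

## 3 Riemannian BFGS Method with Tilted Directions

Algorithm 1 stores the inverse Hessian approximation in the form $\mathcal H_k=Z_kZ_k^*$.

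---

**Algorithm 1** Tilted RBFGS method

**Input:** retraction $R$; isometric vector transport $\mathcal T$; point $x_0$; frame $Z_0$ at $x_0$; constants $\sigma\in(0,\frac12)$, $\bar\delta\in(0,1-2\sigma)$ and $K>0$.

Set $N\leftarrow0$, $\ell\leftarrow0$, $\mu_0=\bar\delta^2$. For $k=0,1,\dots$, while $\operatorname{grad}f(x_k)\neq0$:

1. *Restart test.* If the inequality
$$\psi(Z_kZ_k^*)\le K+\min\Big\{N,\frac1{(k+1)\|\operatorname{grad}f(x_k)\|}\Big\}\tag{2}$$
fails, replace $Z_k$ by an orthonormal frame and set $N\leftarrow N+1$, $\ell\leftarrow0$, $\mu_k\leftarrow\bar\delta^2$.

2. *Direction.* Set $v_k=Z_k^*\operatorname{grad}f(x_k)$, $\delta_k=\min\{\bar\delta,\sqrt{\mu_k}\}$, and
$$p_k=-v_k+\delta_k|v_k|e_k,\qquad\eta_k=Z_kp_k.\tag{3}$$

3. *Line search.* With $h_k(t)=f(R_{x_k}(t\eta_k))$, let $\alpha_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$h_k(t)\le h_k(0)+\sigma t\,h_k'(0).\tag{4}$$
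Set $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$.

4. *Update.* Set $\tilde Z_k=\mathcal T_{\alpha_k\eta_k}Z_k$, $s_k=\alpha_kp_k$ and $y_k=\tilde Z_k^*\operatorname{grad}f(x_{k+1})-v_k$. Set $Z_{k+1}=\tilde Z_kJ_k$, where
$$J_k=I-\frac{s_ky_k^T}{y_k^Ts_k}+\frac{s_ks_k^T}{|s_k|\sqrt{y_k^Ts_k}}\tag{5}$$
if $y_k^Ts_k>0$, and $J_k=I$ otherwise.

5. *Tolerance.* Compute the residual $\tau_k=|y_k-s_k|/|s_k|$.
   - If $\tau_k>\mu_k$, set $\mu_{k+1}=2\tau_k$ and $\ell\leftarrow0$.
   - If $\tau_k\le\mu_k$ and $\ell<d$, set $\mu_{k+1}=\mu_k$ and $\ell\leftarrow\ell+1$.
   - In the remaining case, set $\mu_{k+1}=\delta_k^{5/2}$ and $\ell\leftarrow0$.

---

We assume throughout that the sequence is infinite. Since $h_k'(0)=v_k^Tp_k$, (3) gives

$$-h_k'(0)\ge(1-\bar\delta)|v_k|^2,\qquad(1-\bar\delta)|v_k|\le|p_k|\le2|v_k|.\tag{6}$$

Thus the line search terminates. Moreover, the frame used in Step 2 always satisfies (2).

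Step 4 is the BFGS update. Indeed, $V=I-s_ky_k^T/y_k^Ts_k$ annihilates $s_k$, so

$$J_kJ_k^T=VV^T+\frac{s_ks_k^T}{y_k^Ts_k}=\Big(I-\frac{s_ks_k^T}{|s_k|^2}+\frac{y_ky_k^T}{y_k^Ts_k}\Big)^{-1},\qquad\det(J_kJ_k^T)=\frac{|s_k|^2}{y_k^Ts_k}.\tag{7}$$

Consequently $\mathcal H_{k+1}$ is given by the inverse update [HAG18, (50)] with $\beta_k=1$.

An iteration needs one gradient, one backtracking search, the transport of the frame, and $O(d^2)$ operations in orthonormal coordinates. This includes the test (2), because $\operatorname{tr}\mathcal H_k=\sum_{i=1}^d\|Z_ke_i\|^2$ and the determinant can be updated by (7).

To see the purpose of the tilt, suppose that $\alpha_k=1$. Then

$$v_{k+1}=J_k^T(v_k+y_k)=J_k^T\big(\delta_k|v_k|e_k+y_k-s_k\big).\tag{8}$$

If $\tau_k\le\delta_k^2$ and $\delta_k$ is small, the new gradient is small and almost parallel to $e_k$. The next step therefore measures curvature in that direction.

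Call iteration $k$ a *success* if $\tau_k\le\mu_k$ and a *failure* otherwise. A *stage* begins at $k=0$, at a restart, or just after the third case of Step 5, and lasts until the next stage begins. It is *complete* if it ends with that third case. A stage begins with $\mu_k<1$, and $\mu_k$ does not decrease within it. A complete stage ends with $d+1$ successes that have the same tolerance.

**Lemma 3.1.** *If $m$ is the largest residual in a finite initial segment of a stage, then the residuals in that segment sum to at most $(5d+7)m$. A stage with bounded residuals is finite.*

*Proof.* The residual of a failure is more than twice that of the preceding failure in the stage. So the failures contribute at most $2m$. The successes before the first failure contribute at most $(d+1)m$. A failure with residual $\tau$ is followed by at most $d+1$ consecutive successes, each with residual at most $2\tau$. These contribute at most $4(d+1)m$ in total. Finally, bounded residuals allow only finitely many failures, after which the stage ends within $d+1$ iterations. □

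## 4 Global Convergence Analysis

This section places no regularity condition on the transport.

**Assumption 4.1.** *The set $\Omega=\{x\in\mathcal M: f(x)\le f(x_0)\}$ is compact.*

Call $k$ *regular* if $(k+1)\|\operatorname{grad}f(x_k)\|\ge1$. Put $\lambda_-=\exp(-K-2)$ and $\lambda_+=2K+4$. By (1), (2) and (6), every regular $k$ satisfies

$$\lambda_-\|\operatorname{grad}f(x_k)\|^2\le|v_k|^2\le\lambda_+\|\operatorname{grad}f(x_k)\|^2,\qquad\|\eta_k\|^2\le4\lambda_+|v_k|^2.\tag{9}$$

**Theorem 4.1.** *If $f\in C^1$ and Assumption 4.1 holds, then Algorithm 1 satisfies*

$$\lim_{k\to\infty}\|\operatorname{grad}f(x_k)\|=0\qquad\text{and}\qquad\lim_{k\to\infty}\|\eta_k\|=0.$$

*Proof.* Suppose that $\|\operatorname{grad}f(x_k)\|\ge\gamma>0$ for infinitely many $k$. All but finitely many of these indices are regular. For them, (6) and (9) show that $\eta_k$ lies in a fixed compact subset of $\mathrm T\mathcal M$ and that $-h_k'(0)\ge\gamma':=(1-\bar\delta)\lambda_-\gamma^2$.

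The map $(\eta,t)\mapsto\frac{d}{dt}f(R(t\eta))$ is uniformly continuous on compact sets. Hence there is $\bar t\in(0,1]$, the same for all these indices, with $|h_k'(t)-h_k'(0)|\le(1-\sigma)\gamma'$ on $[0,\bar t]$. So (4) holds on $[0,\bar t]$, and $\alpha_k\ge\bar t/2$. Then $f$ decreases by at least $\sigma\bar t\gamma'/2$ infinitely often, which is impossible on $\Omega$.

For the second limit, (1), (2) and (6) give

$$\|\eta_k\|\le2\|\mathcal H_k\|\,\|\operatorname{grad}f(x_k)\|\le4(K+1)\|\operatorname{grad}f(x_k)\|+\frac4{k+1}.\qquad\square$$

Under the Lipschitz-type condition of [BAC19], the method has the same order of complexity as gradient descent.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds and that, for some $L>0$,*

$$f(R_x(\eta))\le f(x)+g(\operatorname{grad}f(x),\eta)+\tfrac L2\|\eta\|^2\qquad(x\in\Omega,\ \eta\in\mathrm T_x\mathcal M).$$

*Then, with $C$ depending only on $\sigma$, $\bar\delta$ and $K$,*

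$$\sum_{k\ge0}\|\operatorname{grad}f(x_k)\|^2\le\frac{\pi^2}6+C(1+L)\big(f(x_0)-\min f\big).$$

*In particular, only $O(\varepsilon^{-2})$ iterates have gradient norm above $\varepsilon$.*

*Proof.* The indices that are not regular contribute at most $\sum_k(k+1)^{-2}$. If $k$ is regular, (6) and (9) show that (4) holds for $t\le\bar t:=(1-\sigma)(1-\bar\delta)/(2L\lambda_+)$. Hence

$$f(x_k)-f(x_{k+1})\ge\sigma\min\{1,\bar t/2\}(1-\bar\delta)\lambda_-\|\operatorname{grad}f(x_k)\|^2.$$

Summing over the regular indices gives the bound. □

## 5 Local Convergence Analysis

Section 5.1 states the assumptions. Section 5.2 estimates the effect of one iteration and of $d+1$ consecutive successes. Section 5.3 proves superlinear convergence, and Section 5.4 bounds the Q-order.

### 5.1 Basic Assumptions and Definitions

Assumption 4.1 and the next two assumptions are in force throughout Section 5.

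**Assumption 5.1.** *The sequence $\{x_k\}$ has an accumulation point $x^*$ at which $\operatorname{grad}f$ is differentiable and $\operatorname{Hess}f(x^*)$ is positive definite.*

**Assumption 5.2.** *In a chart around $x^*$, $|\hat{\mathcal T}_\eta-I|=O(\|\eta\|)$, uniformly for small $\eta\in\mathrm T_x\mathcal M$ and $x$ near $x^*$.*

Assumption 5.1 implies neither convexity nor a Lipschitz gradient near $x^*$. An example on the real line is $f'(x)=x+x^2\sin(x^{-3})$ with $x^*=0$. Assumption 5.2 follows from [HAG18, Assumption 5.1], which requires $R\in C^2$ and $\|\mathcal T_\eta-\mathrm DR_x(\eta)\|=O(\|\eta\|)$.

By Theorem 4.1, $x^*$ is stationary. After an affine change of the chart, we may suppose that $\hat x^*=0$ and

$$\nabla\hat f(\hat x)=\hat x+o(|\hat x|),\qquad\hat f(\hat x)=f(x^*)+\tfrac12|\hat x|^2+o(|\hat x|^2).\tag{10}$$

The next assumption is used only in Section 5.4.

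**Assumption 5.3.** *The retraction is $C^2$, and $\nabla\hat f(\hat x)=\hat x+O(|\hat x|^{1+\nu})$ for some $\nu\ge1/(d+1)$.*

If $f\in C^2$ and its Hessian is Lipschitz at $x^*$, the expansion holds with $\nu=1$. So Assumption 5.3 holds under the hypotheses of [HAG18, Corollary 5.2].

### 5.2 Preliminaries

**Lemma 5.1.** *The sequence $\{x_k\}$ converges to $x^*$.*

*Proof.* By (10), $x^*$ is an isolated stationary point. By Theorem 4.1, $\operatorname{dist}(x_k,x_{k+1})\to0$. If the sequence did not converge to $x^*$, it would visit every sufficiently small closed annulus around $x^*$ infinitely often. It would then have a nonstationary accumulation point, contrary to Theorem 4.1. □

From now on $k$ is large. Put $\Delta_k=f(x_k)-f(x^*)$. By (10) and the monotonicity of $f(x_k)$,

$$\Delta_k\asymp|\hat x_k|^2\asymp\|\operatorname{grad}f(x_k)\|^2,\qquad|\hat x_j|\le2|\hat x_k|\quad(j\ge k).\tag{11}$$

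Define

$$\epsilon_k=\sup_{j\ge k}\left(\frac{|\nabla\hat f(\hat x_j)-\hat x_j|}{|\hat x_j|}+\frac{|\hat x_{j+1}-\hat x_j-\alpha_j\hat\eta_j|}{|\alpha_j\hat\eta_j|}+|\hat x_j|^{1/2}\right).$$

This sequence is nonincreasing. It tends to zero by (10), because $R\in C^1$ and $\|\eta_k\|\to0$. No summability of $\epsilon_k$ will be used. Define also

$$G_k=\hat Z_k^T\hat Z_k,\qquad E_k=G_k-I,\qquad\psi_k=\psi(G_k^{-1}),\qquad u_k=\frac{s_k}{|s_k|}.$$

The matrix $G_k$ represents the Hessian at $x^*$ in the frame $Z_k$. By (1), an upper bound on any one of $\psi_k$, $\psi(\mathcal H_k)$ and $|\hat Z_k|+|\hat Z_k^{-1}|$ gives upper bounds on the other two, uniformly in large $k$.

In Lemmas 5.2–5.4, quantities produced by an iteration are taken before the next restart test. Positive constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the problem, the parameters and the bound $M$. They do not depend on $k$.

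**Lemma 5.2.** *Fix $M$. For all sufficiently large $k$ with $\psi_k\le M$, the following hold.*

1. *$|v_k|\asymp|s_k|\asymp|\hat x_k|$ and $\Delta_{k+1}\le(1-c)\Delta_k$.*
2. *$|y_k-G_ks_k|\le C\epsilon_k|s_k|$, $\ y_k^Ts_k\asymp|s_k|^2$, and $\tau_k\le C$.*
3. *If $\tau_k\le c$, then $\alpha_k=1$.*
4. *$|J_k-I|\le C\tau_k$ and $|E_{k+1}-E_k|\le C(\tau_k+\epsilon_k)$. With $P_k=I-u_ku_k^T$,*
$$E_{k+1}=P_kE_kP_k+O(\epsilon_k+\tau_k^2+\tau_k|E_k|).\tag{12}$$
5. *$\psi_{k+1}\le\psi_k-c\tau_k^2+C\epsilon_k\tau_k+C|\hat x_k|$.*

*Proof.* We drop the index $k$.

*Part 1.* We have $v=\hat Z^T\nabla\hat f(\hat x)$ and $\hat\eta=\hat Zp$, so $|v|\asymp|p|\asymp|\hat\eta|\asymp|\hat x|$. Uniformly in $t\in[0,1]$, the curve $R_x(t\eta)$ has coordinates $\hat x+t\hat\eta+o(|\hat x|)$ and velocity $\hat\eta+o(|\hat x|)$. By (10),

$$h'(t)=v^Tp+t\,p^TGp+o(|\hat x|^2)\qquad\text{uniformly on }[0,1].\tag{13}$$

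With (6), this shows that (4) holds for $t\le c$. Hence $\alpha$ is bounded away from zero, and $f$ decreases by at least $c|\hat x|^2$. Now use (11).

*Part 2.* By Assumption 5.2 and the definition of $\epsilon$,

$$y=\hat Z^T\big(\hat{\mathcal T}_{\alpha\eta}^T\nabla\hat f(\hat x_{k+1})-\nabla\hat f(\hat x)\big)=\hat Z^T\alpha\hat\eta+O(\epsilon|\hat x|)=Gs+O(\epsilon|s|).$$

The other two claims follow because $G$ and $G^{-1}$ are bounded. In particular, formula (5) is used.

*Part 3.* Part 2 gives $p^TGp=|p|^2(1+O(\tau+\epsilon))$. By (3), $v^Tp+\frac12|p|^2=-\frac12(1-\delta^2)|v|^2$ and $-v^Tp\le(1+\delta)|v|^2$. Integrating (13), we obtain

$$h(1)-h(0)-\sigma h'(0)\le\Big(-(1+\delta)\big(\tfrac{1-\delta}2-\sigma\big)+C\tau+o(1)\Big)|v|^2.$$

Since $\delta\le\bar\delta<1-2\sigma$, this is negative for small $\tau$ and large $k$.

*Part 4.* Put $q=y/|s|$, $r=q-u$ and $a=u^Tq=1+u^Tr$. Then $|r|=\tau$, $a\asymp1$ and $r=Eu+O(\epsilon)$. By (5),

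$$J=I-a^{-1}ur^T+(a^{-1/2}-a^{-1})uu^T=I-ur^T+\tfrac12(u^Tr)uu^T+O(\tau^2).$$

Assumption 5.2 gives

$$G_{k+1}=J^TGJ+O(|\hat x|).\tag{14}$$

The first two bounds follow. We also get

$$E_{k+1}=E-ur^T-ru^T+(u^Tr)uu^T+O(|\hat x|+\tau^2+\tau|E|).$$

Substituting $r=Eu+O(\epsilon)$ gives (12).

*Part 5.* By (7) and Part 4, $J$ and $J^{-1}$ are bounded. So (7) and (14) give $\psi_{k+1}-\psi_k=D+O(|\hat x|)$, where

$$D=a^{-1}q^TG^{-1}q-u^TG^{-1}u-\ln a.$$

By Part 2, $G^{-1}q=u+w$ with $|w|\le C\epsilon$. Put $Q=r^TG^{-1}r$, so that $Q\asymp\tau^2$. Then

$$q^TG^{-1}q=a+q^Tw,\qquad r^TG^{-1}q=a-1+r^Tw.$$

Using $u=q-r$ and $|a-1|\le\tau$, we find

$$D=(a^{-1}-1)(a+q^Tw)+2(a-1+r^Tw)-Q-\ln a=a-1-\ln a-Q+O(\epsilon\tau).$$

The Cauchy–Schwarz inequality gives $(a-1+r^Tw)^2\le Q(a+q^Tw)$, so $(a-1)^2/a\le Q+O(\epsilon\tau)$.

For $a\ne1$, the number $(a-1)^2/a$ exceeds $a-1-\ln a$ by $a^{-1}-1+\ln a>0$. The ratio of $a-1-\ln a$ to $(a-1)^2/a$ tends to $\frac12$ as $a\to1$. Since $a$ stays in a compact subset of $(0,\infty)$, this ratio is at most $1-c$. Therefore $D\le-cQ+O(\epsilon\tau)$. □

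The next lemma shows that a complete stage controls the whole matrix $E_k$.

**Lemma 5.3.** *Fix $M$. Let $k,\dots,k+d$ be the last $d+1$ iterations of a complete stage, with $k$ sufficiently large and $\psi_k,\dots,\psi_{k+d}\le M$. Let $\delta$ be the common value of $\delta_k,\dots,\delta_{k+d}$. Then*

$$|E_{k+d+1}|\le C(\delta^3+\epsilon_k).\tag{15}$$

*If $\delta$ is below a suitable positive constant, then also*

$$v_{j+1}=\delta|v_j|\,(e_j+O(\delta))\qquad(k\le j\le k+d).\tag{16}$$

*Proof.* By Lemma 5.2, $|E_{k+d+1}|\le C$. So we may assume that $\delta$ is below a small constant, and in particular that $\delta<\bar\delta$. Then $\tau_j\le\delta^2$ and $\alpha_j=1$ for $k\le j\le k+d$. Now (16) follows from (8), (6) and $|J_j-I|\le C\delta^2$. With (3), it gives

$$u_{j+1}=-e_j+O(\delta)\qquad(k\le j<k+d).\tag{17}$$

By Parts 2 and 4 of Lemma 5.2, both $E_ju_j$ and $E_{j+1}-E_j$ are $O(\delta^2+\epsilon_k)$ for $k\le j\le k+d$. Hence

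$$|E_ke_j|\le C(\delta^2+\epsilon_k+\delta|E_k|)\qquad(k\le j<k+d).$$

These vectors $e_j$ form the canonical basis. For small $\delta$ the last term can be absorbed, and we get $|E_j|=O(\delta^2+\epsilon_k)$ for $k\le j\le k+d$.

Put $\Pi_j=I-e_je_j^T$. By (12) and (17),

$$E_{j+2}=\Pi_jE_{j+1}\Pi_j+O(\delta^3+\epsilon_k)\qquad(k\le j<k+d).$$

Since $\Pi_{k+d-1}\cdots\Pi_k=0$, composing these $d$ relations gives (15). □

### 5.3 Superlinear Convergence Analysis

By Lemma 3.1, the secant errors of a stage can raise $\psi_k$ only by $O(\epsilon_n^2)$, where $n$ is its first index, however long the stage is. Lemma 5.3 then prevents these increases from accumulating.

**Lemma 5.4.** *Fix $M_0\ge0$. Suppose that a stage begins at a sufficiently large index $n_0$, and that $\psi_{n_0}\le M_0$.*

1. *Every frame produced from then until the next restart, including a frame that triggers that restart, satisfies $\psi_k\le M_0+2$.*
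2. *If there is no further restart, then $E_k\to0$, $\tau_k\to0$ and $\mu_k\to0$. Moreover, the largest residual $m$ of a stage with first index $n\ge n_0$ satisfies*
$$m\le C(|E_n|+\epsilon_n).\tag{18}$$

*Proof.* We use Lemmas 5.2 and 5.3 with $M=M_0+2$. Consider an initial segment $n,\dots,k$ of a stage, with $n\ge n_0$, on which $\psi_j\le M$. Let $m$ be its largest residual. Part 1 of Lemma 5.2 and (11) give $\sum_{j=n}^k|\hat x_j|\le C|\hat x_n|\le C\epsilon_n^2$. Summing Part 5 and using Lemma 3.1, we obtain

$$\psi_{k+1}\le\psi_n-cm^2+C\epsilon_nm+C\epsilon_n^2\le\psi_n-c_1m^2+C_1\epsilon_n^2.\tag{19}$$

Put $\kappa=\min\{1,c_1/8\}$ and $W_n=\psi_n+\kappa\mu_n^2$. Then $W_{n_0}\le M_0+1$. Take $n_0$ so large that $C_1\epsilon_{n_0}^2\le1$.

Suppose that a stage begins at $n\ge n_0$ with $W_n\le M_0+1$. By (19) and induction, every frame it produces has $\psi_k\le M$. Its residuals are therefore bounded, and it is finite by Lemma 3.1. Unless a restart interrupts it, it is complete.

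In that case, let $n'-1$ be its last index, $m$ its largest residual, and $\delta=\delta_{n'-1}$. All tolerances in the stage are at most $\max\{\mu_n,2m\}$. Hence

$$\delta^4\le\mu_n^2+4m^2,\qquad\mu_{n'}^2=\delta^5\le\bar\delta\mu_n^2+4m^2.$$

Together with (19), this gives

$$W_{n'}\le W_n-\tfrac12c_1m^2-\kappa(1-\bar\delta)\mu_n^2+C_1\epsilon_n^2.$$

On the other hand, $\psi_k\asymp|E_k|^2$ when $\psi_k\le M$. So (15) gives

$$W_{n'}\le C(\delta^4+\epsilon_n^2)\le C(m^2+\mu_n^2+\epsilon_n^2).$$

Combining the last two inequalities, we find constants $c_2,C_2>0$ such that

$$(1+c_2)W_{n'}\le W_n+C_2\epsilon_n^2.\tag{20}$$

Take $n_0$ so large that also $C_2\epsilon_{n_0}^2\le c_2$. Then $W_{n'}\le M_0+1$, and Part 1 follows by induction on the stages.

If there is no further restart, then (20) and $\epsilon_n\to0$ imply that $W_n\to0$ along the first indices of the stages. By (19), $\psi_k\to0$ along the whole sequence, and $c_1m^2\le\psi_n+C_1\epsilon_n^2$ for each stage. This proves $E_k\to0$, (18) and $\tau_k\to0$. Finally, $\mu_k\le\max\{\mu_n,2m\}\to0$. □

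**Theorem 5.1.** *Let $f\in C^1$, and suppose that Assumptions 4.1, 5.1 and 5.2 hold. Then Algorithm 1 restarts only finitely often, $\alpha_k=1$ for all large $k$, $x_k\to x^*$, and*

$$\lim_{k\to\infty}\frac{\operatorname{dist}(x_{k+1},x^*)}{\operatorname{dist}(x_k,x^*)}=0.$$

*Moreover, $\mathcal H_k^{-1}\to\operatorname{Hess}f(x^*)$ in coordinates.*

*Proof.* Convergence is Lemma 5.1. We next show that $b_k=(k+1)^2\Delta_k$ tends to zero. Fix $\gamma>0$. If $b_k\ge\gamma$, then (2) and (11) bound $\psi_k$ by a constant depending on $\gamma$. For large $k$, Part 1 of Lemma 5.2 then gives $b_{k+1}\le(1-c_\gamma)b_k$ with $c_\gamma>0$. In every case $b_{k+1}\le4b_k$. Hence $\limsup b_k\le4\gamma$. As $\gamma$ is arbitrary, $(k+1)\|\operatorname{grad}f(x_k)\|\to0$.

Suppose that there are infinitely many restarts. Then $N\to\infty$, so the right side of (2) tends to infinity. All orthonormal frames near $x^*$ satisfy $\psi_k\le M_0$ for a single constant $M_0$. By Part 1 of Lemma 5.4, after any sufficiently late restart, the frame that triggers the next one has $\psi_k\le M_0+2$. But for large $k$ such a frame satisfies (2), a contradiction.

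Thus $N$ is bounded, and (2) shows that $\psi_k$ is bounded. By Lemmas 5.2 and 3.1, stages begin at arbitrarily large indices. Part 2 of Lemma 5.4 therefore gives $E_k\to0$, $\tau_k\to0$ and $\delta_k\to0$. By Part 3 of Lemma 5.2, $\alpha_k=1$ for large $k$. Then (8) yields

$$|v_{k+1}|\le|J_k|(\delta_k+2\tau_k)|v_k|=o(|v_k|).$$

Since $|v_k|\asymp\operatorname{dist}(x_k,x^*)$, the convergence is Q-superlinear.

Finally, $G_k\to I$ implies $\hat Z_k\hat Z_k^T\to I$. Let $\Gamma(x)$ be the matrix of the metric. Then $\hat{\mathcal H}_k=\hat Z_k\hat Z_k^T\Gamma(x_k)\to\Gamma(x^*)$. By (10), the matrix of $\operatorname{Hess}f(x^*)$ is $\Gamma(x^*)^{-1}$. □

### 5.4 Order of Convergence

**Theorem 5.2.** *Suppose that the hypotheses of Theorem 5.1 and Assumption 5.3 hold. Then there is a constant $C$ such that, for all large $k$,*

$$\operatorname{dist}(x_{k+1},x^*)\le C\operatorname{dist}(x_k,x^*)^{1+\frac1{5d+5}}.$$

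*Proof.* We may take $\nu=1/(d+1)\le\frac12$. Since $R\in C^2$ and $|\hat\eta_k|\asymp|\hat x_k|$, (11) gives $\epsilon_k\le C|\hat x_k|^\nu$.

By the proof of Theorem 5.1, all late stages are complete. Let stage $j$ begin at $n_j$, put $\rho_j=|\hat x_{n_j}|$, and let $\theta_j$ be the last value of $\delta_k$ in that stage. Then $\theta_j\to0$ and $\mu_{n_{j+1}}=\theta_j^{5/2}$. Tolerances do not decrease within a stage, so $\theta_j\ge\theta_{j-1}^{5/4}$.

We first show that failures eventually stop. By (11) and (16), $\rho_{j+1}\le C\theta_j^{d+1}\rho_j$. Applying this five times gives

$$\rho_j^\nu\le C\,\theta_{j-1}\theta_{j-2}\cdots\theta_{j-5}\le C\,\theta_j^{S},\qquad S=\sum_{i=1}^5(4/5)^i>\frac52.$$

Thus $\epsilon_{n_j}=o(\theta_j^{5/2})$. By (18) and (15), the largest residual of stage $j+1$ is at most

$$C(\theta_j^3+\epsilon_{n_j})=o(\mu_{n_{j+1}}).$$

So there is $j_0$ such that no stage $j\ge j_0$ contains a failure.

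Each of these stages has exactly $d+1$ iterations, all with $\delta_k=\theta_j$, and $\theta_{j+1}=\theta_j^{5/4}$. By (16),

$$|v_{k+1}|=\theta_j(1+O(\theta_j))|v_k|\qquad\text{for }k\text{ in stage }j.$$

Because $\sum_j\theta_j<\infty$, it follows that, for $k$ in stage $j$,

$$\ln\frac1{|v_k|}\le C+(d+1)\sum_{i=j_0}^j\ln\frac1{\theta_i}\le C+5(d+1)\ln\frac1{\theta_j}.$$

Hence $\theta_j\le C|v_k|^{1/(5d+5)}$ and $|v_{k+1}|\le C|v_k|^{1+1/(5d+5)}$. Since $|v_k|\asymp\operatorname{dist}(x_k,x^*)$, the theorem follows. □

## 6 Nonstationary Accumulation Points of the Cautious Method

On $\mathbb R^2$, take the standard retraction, the identity transport and $\beta_k=1$. Then [HAG18, Algorithm 1] is the cautious method of [LF01]. In this section only, $s_k=x_{k+1}-x_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$. The search direction is $-B_k^{-1}\nabla f(x_k)$, and

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}\qquad\text{if }\ \frac{y_k^Ts_k}{|s_k|^2}\ge\vartheta(|\nabla f(x_k)|).$$

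Otherwise $B_{k+1}=B_k$. The experiments in [HAG18] use $\vartheta(t)=10^{-4}t$, which the next theorem covers. As in [Dai02, Mas04, LLW26], we prescribe a trajectory and then interpolate it.

**Theorem 6.1.** *Let $\vartheta$ be nondecreasing and positive on $(0,\infty)$, with $\vartheta(t)\le t/2$ for small $t$. There are a function $f\in C^\infty(\mathbb R^2)$ with compact level sets and Lipschitz gradient, a point $x_0$, and a positive definite $B_0$ with the following property. The cautious method with Armijo backtracking from the unit step, run without a stopping tolerance, accepts every unit step and satisfies*

$$\limsup_{k\to\infty}|\nabla f(x_k)|=1.$$

*Proof.* For $t>0$, let

$$B(t)=\begin{pmatrix}2t&-1\\-1&1/t\end{pmatrix},$$

which is positive definite. Group the iterations into blocks of three, numbered $j=j_0,j_0+1,\dots$, with $j_0$ large. In block $j$, put $t=2^{-j}$, $\varsigma=(-1)^j$ and $l_j=\frac12+\frac1{j-1}+\frac1j<1$. Prescribe the following data.

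| Iteration | Gradient $\gamma_k$ | Matrix $B_k$ | Step $s_k$ | First coordinate of $x_k$ |
|---|---|---|---|---|
| first | $\varsigma(-l_jt,\,0)$ | $B(t)$ | $\varsigma l_j(1,\,t)$ | $\varsigma(-\frac54-\frac1{j-1})$ |
| second | $\varsigma(-t,\,0)$ | $B(t)$ | $\varsigma(1,\,t)$ | $\varsigma(-\frac34+\frac1j)$ |
| third | $\varsigma(-t,\,1)$ | $B(t/2)$ | $\varsigma(1,\,0)$ | $\varsigma(\frac14+\frac1j)$ |

In each row $B_ks_k=-\gamma_k$, and the first coordinates agree with $x_{k+1}=x_k+s_k$. The matrices obey the cautious rule:

- In the first iteration, $y_k^Ts_k=-l_j(1-l_j)t<0$. The update is skipped.
- In the second, $y_k=\varsigma(0,1)$ and $y_k^Ts_k/|s_k|^2=t/(1+t^2)\ge\vartheta(t)$. The update is made and gives $B(t)-te_1e_1^T+t^{-1}e_2e_2^T=B(t/2)$.
- In the third, $y_k^Ts_k/|s_k|^2=t(1+l_{j+1}/2)<\vartheta(1)\le\vartheta(|\gamma_k|)$. The update is skipped.

Choose the second coordinate of $x_0$ so that the second coordinates tend to zero. In block $j$ they are then $O(2^{-j})$. The accumulation points are $(\pm\frac14,0)$, $(\pm\frac34,0)$ and $(\pm\frac54,0)$.

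In block $j$, the numbers $-\gamma_k^Ts_k$ are $l_j^2t$, $t$ and $t$. Hence $\phi_k=-\sum_{i\ge k}\gamma_i^Ts_i$ is also $O(2^{-j})$.

Let $f_0$ be a smooth function that equals $|x|^2$ outside a ball, equals $\pm e_2^Tx$ near $(\pm\frac14,0)$, and vanishes near the other four accumulation points. Then $\phi_k-f_0(x_k)$ and $\gamma_k-\nabla f_0(x_k)$ are $O(2^{-j})$.

Let $\chi$ be a smooth function supported in the unit disc and equal to one near the origin. Writing $j(k)$ for the block of $k$, define

$$f(x)=f_0(x)+\sum_k\chi\big(j(k)^3(x-x_k)\big)\Big[\phi_k-f_0(x_k)+(\gamma_k-\nabla f_0(x_k))^T(x-x_k)\Big].$$

A term from block $j$ has $C^r$ norm $O(j^{3r}2^{-j})$. So the series converges in every $C^r$ norm, and $f-f_0$ is smooth with compact support. Thus $f$ has compact level sets and a Lipschitz gradient.

For large $j_0$, two distinct iterates from blocks $j\le j'$ have first coordinates at least $2/(j(j+2))>2j^{-3}$ apart. The supports of the terms are therefore disjoint, which gives $f(x_k)=\phi_k$ and $\nabla f(x_k)=\gamma_k$.

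Finally, $f(x_{k+1})-f(x_k)=\gamma_k^Ts_k<0$, so the unit step satisfies the Armijo condition with any parameter in $(0,1)$. The method thus generates the prescribed sequence. Along the third iterations of the blocks $|\gamma_k|\to1$, and along the others $|\gamma_k|\to0$. □

The example satisfies the hypotheses of [HAG18, Theorem 4.2]. The lower limit in that theorem therefore cannot be replaced by a limit.

## 7 Conclusion

We added a restart test and an adaptive tilt to a Riemannian BFGS method, keeping one gradient evaluation per iteration and avoiding the differentiated retraction. For a $C^1$ function with a compact level set, every accumulation point is stationary, which can fail for the cautious method. Under Assumption 5.2 on the transport, a positive definite Hessian at a single accumulation point gives Q-superlinear convergence and recovery of that Hessian. Under the smoothness assumptions of [HAG18], the Q-order exceeds one.

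The local results are asymptotic, and we do not claim that the order is optimal. The tilt can make an individual step less accurate than the ordinary BFGS step. Its practical effect has not been tested.
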